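# THE WORST-CASE COMMUNICATION LOAD OF EVENT-DRIVEN ZERO-GRADIENT-SUM LEARNING IS A MAXIMUM CUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In event-driven *zero gradient sum* (ZGS) learning, an agent broadcasts its weights only when they have drifted beyond a geometrically shrinking threshold. In a recent application to *distributed Bayesian optimization* (DBO), the reported broadcast counts depend on the network but hardly on the objective. We ask which property of the network governs them. Weight each agent's triggering frequency by its local curvature, and call the sum the *load*. We prove that, on every connected undirected network, the worst-case load tends to twice the gain times the *maximum cut* as the effective gain and the threshold decay become small. For scalar weights this is the ordinary maximum cut. With many features it is the Goemans–Williamson semidefinite value, and random Fourier feature data attain it. At the gain used in DBO, with a slowly decaying threshold, the average long-run frequency is at most 1/3 for all networks and data. In continuous time the cut bound extends to smooth strongly convex objectives. For scalar consensus with a constant threshold and random initial phases, it is within a factor of six of the expected rate.

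## 1 INTRODUCTION

Event-driven communication is a standard way to save bandwidth in a *multi-agent system* (MAS). In its simplest form, an agent speaks when its state has moved a prescribed distance from the value it last announced. Seyboth et al. (2013) analyzed this rule for average consensus, and Chen & Ren (2016) brought event triggering to the ZGS method of Lu & Tang (2012). The ZGS-ED-DLCB algorithm (Anonymous, n.d.) uses the rule in each iteration of DBO to agree on the weights of a *random Fourier feature* (RFF) surrogate.

The experiments on ZGS-ED-DLCB contain an unexplained regularity. On the complete network with five agents, four unrelated tasks produce average broadcast counts of 355.20, 356.04, 354.84 and 355.20, against 1000 without triggering. On the ring, three tasks give between 322 and 326. On the path, they give between 200 and 207. This suggests a question: *is there a data-independent limit on the triggering frequency, and which invariant of the network determines it?*

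One challenge is that convergence theory does not count broadcasts. The usual route to a count bounds the speed of the agents and deduces a minimum time between events (Seyboth et al., 2013; see the survey of Nowzari et al., 2019). For unit-gain consensus, that route gives a rate per agent of order $\sqrt N\lambda_{\max}^2/\lambda_2$, plus a term depending on the initial data. On a ring of $N$ agents this is of order $N^{5/2}$. Our bound on the long-run average rate is $2+O(N^{-2})$, and the constant 2 is sharp.

A second challenge is asynchrony. Agents have different Hessians, broadcast at different times, and overshoot their thresholds. We handle all three with an energy balance that looks ahead to the direction of each agent's *next* broadcast. These directions form a vector-valued cut of the network, whose value limits the energy available for broadcasts.

Several other lines of work concern event counts. Berneburg & Nowzari (2021) change the trigger to enforce a minimum inter-event time. Gleizer & Mazo (2023) and Chen et al. (2026) study the traffic generated by event-triggered linear control loops. Meister et al. (2023) and Antunes & Hespanha (2023) compare event-triggered and periodic control under disturbances. Zhai et al. (2026) prove convergence of threshold-triggered gossip learning and measure its savings experimentally. We know of no earlier sharp, data-independent count for the plain threshold rule on general networks.

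Our argument has precedents in the passivity of sampling errors (Fujioka, 2009) and the Lyapunov function of Lu & Tang (2012). Our extremal trajectories resemble the two-cycles of threshold networks (Goles & Olivos, 1980) and of normalized gradient descent (Arora et al., 2022).

The contributions are as follows:

- We bound the load by the rank-$n$ maximum cut, where $n$ is the number of features, and attain the leading term with RFF data on every network (Theorems 1 and 2).
- We give a sharp frequency bound at finite gain. It equals 1/3 for the tuning of ZGS-ED-DLCB (Theorem 3).
- We extend the cut bound to continuous-time ZGS with non-quadratic objectives, and prove a lower bound for typical scalar data (Theorem 4).

## 2 PRELIMINARIES AND BACKGROUND

### 2.1 NETWORKS AND CUTS

The network is connected and undirected, with $N\ge2$ agents and weights $a_{ij}=a_{ji}\ge0$. Write $d_i=\sum_ja_{ij}$ and $|\mathcal E|=\sum_{i<j}a_{ij}$. The Laplacian $\mathcal L$ has smallest positive eigenvalue $\lambda_2$ and largest eigenvalue $\lambda_{\max}$. It acts blockwise on $(\mathbb R^n)^N$. The *rank-$n$ maximum cut* is

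$$\mathrm{MC}_n=\max_{v_i\in\mathbb R^n,\ \|v_i\|\le1}\ \frac14\sum_{i<j}a_{ij}\|v_i-v_j\|^2=\max_{\|v_i\|\le 1}\ \frac14v^\top\mathcal Lv. \tag{1}$$

By convexity, the maximum is attained at unit vectors. Thus $\mathrm{MC}_1$ is the ordinary maximum cut. For $n\ge N$, $\mathrm{MC}_n$ is the value of the semidefinite program of Goemans & Williamson (1995). We have

$$|\mathcal E|/2\le\mathrm{MC}_n\le\min\{|\mathcal E|,\,N\lambda_{\max}/4\}.$$

### 2.2 EVENT-DRIVEN ZGS LEARNING

**Local Objectives.** Fix one iteration of DBO. Agent $i$ holds a feature matrix $S_i$ and labels $Y_i$. Its objective and Hessian are

$$g_i(W)=\tfrac12\big(\|Y_i-S_iW\|^2+\sigma\|W\|^2\big),\qquad Q_i=S_i^\top S_i+\sigma I_n,\qquad\sigma>0.$$

Let $\xi_i$ and $\Xi_i$ be the smallest and largest eigenvalues of $Q_i$. Put $\xi=\min_i\xi_i$ and $\Xi=\max_i\Xi_i$, and let $W^*$ minimize $\sum_ig_i$.

Our upper bounds allow arbitrary $S_i$. By *RFF data* we mean arbitrary real labels together with feature rows

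$$s(z)=\sqrt{2/n}\,\big(\cos(\nu_jz+b_j)\big)_{j\le n},\qquad z\in\mathbb R.$$

The frequencies $\nu_j$ are fixed and linearly independent over $\mathbb Q$, as holds almost surely for the Gaussian frequencies of Rahimi & Recht (2007).

**Event-Driven Mechanism.** Starting from $W_i(0)=\hat W_i(0)=Q_i^{-1}S_i^\top Y_i$, the agents iterate

$$W_i(k+1)=W_i(k)-\gamma Q_i^{-1}\big(\mathcal L\hat W(k)\big)_i. \tag{2}$$

At step $k\ge1$, agent $i$ broadcasts and sets $\hat W_i(k)=W_i(k)$ if

$$\|W_i(k)-\hat W_i(k-1)\|^2>\alpha\beta^k. \tag{3}$$

Otherwise $\hat W_i(k)=\hat W_i(k-1)$. Ties may be broken either way. Here $\alpha,\gamma>0$ and $0<\beta\le1$. For $\beta<1$ this is Stage 1 of ZGS-ED-DLCB. The gradient sum stays zero, which means that

$$\sum_iQ_i(W_i(k)-W^*)=0. \tag{4}$$

**Problem Formulation.** Let $B_i(K)$ count the broadcasts of agent $i$ at steps $1,\dots,K$. The *load* is

$$\ell=\limsup_{K\to\infty}\frac1K\sum_i\xi_iB_i(K).$$

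The weights account for the slower motion of agents with greater curvature. If every agent has fewer observations than features, then $\xi_i=\sigma$, and $\ell/\sigma$ is simply the number of broadcasts per step.

Our results involve the parameters

$$q=\sqrt\beta,\qquad\eta=\frac{\gamma\lambda_{\max}}\xi,\qquad\tau=\frac{(1-q)\Xi}{\gamma\lambda_2},\qquad\chi=\frac\tau{(1-\tau)^2}.$$

Thus $\eta$ is the effective gain, and $\tau$ compares the threshold decay with the contraction guaranteed under full communication. For (2)–(3) we assume **$\eta\le1$ and $\tau<1$** unless stated otherwise. The initial error enters only through

$$C_0=\frac{1+\tau}{1-\tau}\cdot\frac1\alpha\sum_i\|W_i(0)-W^*\|_{Q_i}^2.$$

## 3 A LOOK-AHEAD ENERGY BALANCE

### 3.1 RESCALING AND HOLDING INTERVALS

Let $\delta_k=\sqrt\alpha\,q^k$ and $Q=\mathrm{diag}(Q_i)$. Define

$$x_i(k)=\frac{W_i(k)-W^*}{\delta_k},\qquad\hat x_i(k)=\frac{\hat W_i(k)-W^*}{\delta_k},$$

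$$e=x-\hat x,\qquad f=-\gamma\mathcal L\hat x,\qquad e^+=e+Q^{-1}f.$$

Then $\|e_i(k)\|\le1$ and $q\,x(k+1)=\hat x(k)+e^+(k)$. If agent $i$ broadcasts at step $k+1$, then $\|e_i^+(k)\|\ge q$ and $e_i(k+1)=0$. Otherwise $\|e_i^+(k)\|\le q$ and $q\,e_i(k+1)=e_i^+(k)$.

For each agent $i$, cut $\{0,\dots,K-1\}$ just before each of its broadcast steps. Call the pieces $J=[a,b]$ its *holding intervals*. Each has $e_i(a)=0$. An interval is *complete* if the agent broadcasts at step $b+1$, so exactly $B_i(K)$ intervals are complete.

### 3.2 THE BALANCE

Attach to each holding interval any vector $\omega_J$ with $\|\omega_J\|\le1$. It may depend on the whole trajectory. Set $\omega_i(k)=\omega_J$ for $k\in J$, and let $y=\hat x+\omega/2$.

**Lemma 1.** *With $\Delta=\|x(0)\|_Q^2+(1-\beta)\sum_k\big(\|x(k)\|_Q^2-\|e(k)\|_Q^2\big)$,*

$$\sum_J\Big(\|\omega_J\|_{Q_i}^2-\|e_i^+(b)-\omega_J\|_{Q_i}^2\Big)+2\gamma\sum_ky^\top\mathcal Ly\ \le\ \frac\gamma2\sum_k\omega^\top\mathcal L\omega+2(1-q)\sum_ke^\top Q\omega+\Delta. \tag{5}$$

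**Lemma 2.** *We have $\Delta\le C_0+2\gamma\lambda_2(\chi-\tau)NK$.*

The proofs are in Apps. B and C. When $\omega_J$ is the direction of the broadcast ending $J$, each broadcast contributes at least about $\xi_i$ to the left of (5). Each step contributes at most $2\gamma\mathrm{MC}_n$ to the first sum on the right.

## 4 THEORETICAL RESULTS

### 4.1 THE WORST-CASE LOAD

**Theorem 1.** *For all data and all $K\ge1$,*

$$\sum_i\Big(\beta-\frac{2\gamma^2d_i^2}{\xi_i^2}\Big)\xi_iB_i(K)\ \le\ 2\gamma K\big(\mathrm{MC}_n+\chi N\lambda_2\big)+C_0. \tag{6}$$

App. D gives the proof. The leading term cannot be lowered on any network.

**Theorem 2.** *Fix the network, the features and $\alpha,\gamma,\sigma$. For every sufficiently large integer $m$ and every $\beta\in(0,1]$, without restriction on $\tau$, there are RFF data such that:*

1. *$m\gamma d_i/2\le\xi_i=\Xi_i\le2m\gamma d_i$ for all $i$;*
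2. *every agent broadcasts exactly at the multiples of $m$;*
3. *$\ell=4\gamma\,\mathrm{MC}_n/(1+q^m)\ge2\gamma\,\mathrm{MC}_n$.*

*If $n\ge N$ and $\tau<1$, these conclusions hold for an open set of labels.*

App. E gives the proof. Together, the two theorems yield our main result.

**Corollary 1.** *Fix the network, the features and $\alpha,\gamma,\sigma$. For $0<\varepsilon\le1/4$, let $\Lambda(\varepsilon)$ be the supremum of the load over all RFF data and all $\beta\in(0,1)$ with $\eta,\tau\le\varepsilon$. Then*

$$2\gamma\,\mathrm{MC}_n\ \le\ \Lambda(\varepsilon)\ \le\ (1+21\varepsilon)\,2\gamma\,\mathrm{MC}_n. \tag{7}$$

The proof is in App. F. The relative error is uniform over networks and dimensions.

**Remark 1: Computing the Worst Case.** Approximating the maximum cut within any factor below 17/16 is NP-hard (Håstad, 2001). Hence computing $\Lambda(\varepsilon)$ is NP-hard for $n=1$ and sufficiently small fixed $\varepsilon$. For $n\ge N$, a semidefinite program determines it within the factor in (7). Since $\mathrm{MC}_1\ge0.878\,\mathrm{MC}_n$ (Goemans & Williamson, 1995), adding features raises the limiting worst case by less than 14%.

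### 4.2 A SHARP FREQUENCY BOUND AT FINITE GAIN

At the large gain used in DBO, the correction in (6) is substantial. The next result removes it by using the integrality of holding times.

**Theorem 3.** *Suppose an integer $m\ge2$ satisfies $m\eta/2+4\chi\lambda_2/\lambda_{\max}\le1$. Then for all data and all $K\ge1$,*

$$\sum_iB_i(K)\le\frac{NK}m+\frac{C_0}{\beta\xi}. \tag{8}$$

App. G gives the proof. ZGS-ED-DLCB takes $\sigma=1$ and $\gamma=5/(8\lambda_{\max})$, so $\eta\le5/8$. Theorem 3 applies with $m=3$ whenever $\chi\le\lambda_{\max}/(64\lambda_2)$, and in particular whenever $\tau\le1/66$. *Under this condition the trigger saves at least two thirds of all broadcasts in the long run, on every network and for all data.*

**Remark 2: Sharpness.** Suppose $\mathcal Lv=\lambda_{\max}v$ for some unit vectors $v_i$. This holds on regular bipartite networks, and on unweighted rings and complete networks when $n\ge2$. The construction of Theorem 2 with $\beta=1$ then has $\eta=2/m$ and frequency exactly $1/m$.

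The assumption $\tau<1$ cannot be dropped. Take two agents joined by a unit edge, with $Q_i=I$, $\gamma<1/2$ and $q=1-2\gamma$, so that $\tau=1$. If $W_1(0)=-W_2(0)$ and $2\gamma\|W_1(0)\|>\sqrt\alpha$, both agents broadcast at every step.

### 4.3 CONTINUOUS TIME AND TYPICAL DATA

Now let the $g_i$ be any $C^2$ functions with $\xi_iI\preceq\nabla^2g_i\preceq\Xi_iI$ and $\xi_i>0$. Start at the local minimizers and run

$$\frac{d}{dt}\nabla g_i(W_i)=-\gamma(\mathcal L\hat W)_i. \tag{9}$$

Agent $i$ broadcasts when $\|W_i-\hat W_i\|$ reaches $\delta(t)=\sqrt\alpha\,e^{-\mu t}$, where $\mu\ge0$. For $g_i(W)=\frac12(W-W_i(0))^2$, this is the consensus protocol of Seyboth et al. (2013).

Let $B_i(T)$ count broadcasts in $(0,T]$, and put $\tau=\mu\Xi/(\gamma\lambda_2)$. Define

$$\Phi_i(u,u')=g_i(u)-g_i(u')-\nabla g_i(u')^\top(u-u'),\qquad V=\sum_i\Phi_i(W^*,W_i).$$

**Theorem 4.** *(a) If $\tau<1$, then*

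$$\sum_i\xi_iB_i(T)\le2\gamma T\Big(\mathrm{MC}_n+\frac{5\tau}{2(1-\tau)}N\lambda_2\Big)+\frac{2V(0)}\alpha.$$

*For $\mu=0$, the maximum load over all such objectives is exactly $2\gamma\,\mathrm{MC}_n$.*

*(b) Let $n=1$ and $\tau\le1/2$. Let $\theta_{ij}$ be the fractional part of $(W_i(0)-W_j(0))/\sqrt\alpha$. There is a constant $C$, independent of $\mu$ and $T$, such that*

$$\frac1T\sum_i\Xi_iB_i(T)\ge2\gamma\sum_{i<j}a_{ij}\theta_{ij}(1-\theta_{ij})-C\Big(\frac1T+\mu^2T\Big).$$

App. H gives the proof.

**Remark 3: Typical Consensus Traffic.** Consider scalar average consensus with a constant threshold. Suppose the initial values are independent and uniform modulo $\sqrt\alpha$. Then $\mathbb E[\theta_{ij}(1-\theta_{ij})]=1/6$. The expected lower and upper long-run broadcast rates therefore both lie between $\gamma|\mathcal E|/3$ and $2\gamma\mathrm{MC}_1\le2\gamma|\mathcal E|$, whatever the threshold.

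## 5 EXAMPLES AND DISCUSSIONS

**Comparison with the Reported Frequencies.** Tab. 1 evaluates the leading term of (6) for the three explicitly specified five-agent networks of Anonymous (n.d.). It uses $n\ge2$, $\xi_i=1$ and $\gamma=5/(8\lambda_{\max})$.

Table 1: Cut values and triggering frequencies for $N=5$.

| Topology | $\mathrm{MC}_1$ | $\mathrm{MC}_n$ | $2\gamma\mathrm{MC}_n/N$ | Reported frequency |
|---|---|---|---|---|
| path | 4 | 4 | 0.276 | 0.200–0.206 |
| ring | 4 | 4.523 | 0.3125 | 0.323–0.326 |
| complete | 6 | 6.25 | 0.3125 | 0.355–0.356 |

The comparison is only indicative. The reported runs include a transient, and their values of $\alpha$ and $\beta$ are not stated, so $C_0$ and $\tau$ cannot be evaluated. In particular, the last row does not contradict (8).

**The Effective Gain 5/8.** Take $v$ as in Remark 2, with $Q_i=\xi I$, $\eta=5/8$ and $\alpha=\beta=1$. Let ties trigger. From a common broadcast at $W=zv$, there are two cases:

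- If $|z|\in[7/15,8/15)$, all agents next broadcast after four steps, and $|z|$ is multiplied by $3/2$.
- If $|z|\in[8/15,4/5)$, they broadcast after three steps, and $|z|$ is multiplied by $7/8$.

The interval $[7/15,4/5)$ is invariant. Since $\log|z|$ stays bounded, the proportion of four-step intervals tends to $\log(8/7)/\log(12/7)$. The frequency therefore tends to $0.3079\ldots$, so the bound $1/3$ is within 9% of the worst case at this gain.

## 6 CONCLUSION

The worst-case load of threshold-triggered ZGS learning is governed by the maximum cut of the network, taken in the dimension of the weights. This gives communication guarantees whose leading terms are independent of the labels and of the size of the threshold.

Our lower bounds have two limits. The extremal RFF data have full rank, so with fewer observations than features we prove only upper bounds. Our bound for typical data covers scalar states in continuous time, and whether typical vector-valued trajectories approach the cut bound remains open.

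## A NOTATIONS

We write $\|u\|_Q^2=u^\top Qu$. A *consensus vector* has all $N$ blocks equal. The map $\Pi$ subtracts the average block, so $\lambda_2\|\Pi u\|^2\le u^\top\mathcal Lu$. Unrestricted sums over $k$ run from $0$ to $K-1$. Sums over $J$ run over the holding intervals $[a,b]$ of all agents, and $i$ then denotes the owner of $J$.

## B PROOF OF LEMMA 1

Since $Q(e^+-e)=f$, we have at step $k$

$$\beta\|x(k+1)\|_Q^2-\|x(k)\|_Q^2=2\hat x^\top f+\|e^+\|_Q^2-\|e\|_Q^2,$$

$$\|e-\omega\|_Q^2-\|e^+-\omega\|_Q^2=2\omega^\top f+\|e\|_Q^2-\|e^+\|_Q^2.$$

Also $2(\hat x+\omega)^\top f=-2\gamma y^\top\mathcal Ly+\frac\gamma2\omega^\top\mathcal L\omega$. Adding the two displays gives

$$\|e-\omega\|_Q^2-\|e^+-\omega\|_Q^2+2\gamma y^\top\mathcal Ly=\frac\gamma2\omega^\top\mathcal L\omega+\|x(k)\|_Q^2-\beta\|x(k+1)\|_Q^2. \tag{10}$$

On a holding interval, $e_i(a)=0$ and $e_i^+(k-1)=qe_i(k)$ for $a<k\le b$. Agent $i$'s share of the first two terms of (10) therefore sums over $J$ to

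$$\|\omega_J\|_{Q_i}^2-\|e_i^+(b)-\omega_J\|_{Q_i}^2+\sum_{k\in J}\Big((1-\beta)\|e_i\|_{Q_i}^2-2(1-q)e_i^\top Q_i\omega_J\Big).$$

The last two terms of (10) sum over $k$ to at most $\|x(0)\|_Q^2+(1-\beta)\sum_k\|x(k)\|_Q^2$. Rearranging gives (5). ■

## C PROOF OF LEMMA 2

The operator $A=\gamma Q^{-1}\mathcal L$ is self-adjoint for the $Q$-inner product. Its kernel consists of the consensus vectors. If $u$ is $Q$-orthogonal to this kernel, then

$$\|u\|_Q^2\le\|\Pi u\|_Q^2\le(\Xi/\lambda_2)\,u^\top\mathcal Lu.$$

Hence every nonzero eigenvalue $\kappa$ of $A$ lies in $[\gamma\lambda_2/\Xi,\eta]$. In particular, $\kappa\le1$ and $1-q\le\tau\kappa$.

By (4), $x(k)$ is $Q$-orthogonal to the kernel, and $qx(k+1)=(I-A)x(k)+Ae(k)$. Let $u_k$ and $w_k$ be the coordinates of $x(k)$ and $e(k)$ along a $Q$-unit eigenvector with eigenvalue $\kappa>0$. With $r=(1-\kappa)/q\in[0,1)$,

$$u_{k+1}=ru_k+(1-r)\frac{\kappa}{\kappa-(1-q)}w_k.$$

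The fraction is at most $1/(1-\tau)$. By convexity, $u_{k+1}^2\le ru_k^2+(1-r)w_k^2/(1-\tau)^2$. Summing gives

$$\sum_ku_k^2\le\frac{u_0^2}{1-r}+\frac1{(1-\tau)^2}\sum_kw_k^2.$$

Moreover,

$$\frac{1-\beta}{1-r}=\frac{q(1+q)(1-q)}{\kappa-(1-q)}\le\frac{2\tau}{1-\tau}.$$

Summing over an orthonormal eigenbasis, we obtain

$$\Delta\le C_0+(1-\beta)\big((1-\tau)^{-2}-1\big)\sum_k\|e(k)\|_Q^2.$$

Finally, $\|e(k)\|_Q^2\le\Xi N$ and $(1-\beta)\Xi\le2\tau\gamma\lambda_2$. ■

## D PROOF OF THEOREM 1

For each $J=[a,b]$, follow the segment from $e_i(b)$ to $e_i^+(b)$. Let $\omega_J$ be its last point in the closed unit ball. Either $\omega_J=e_i^+(b)$ or $\|\omega_J\|=1$. Complete intervals thus have $\|\omega_J\|\ge q$, and

$$\sum_J\|\omega_J\|_{Q_i}^2\ge\beta\sum_i\xi_iB_i(K). \tag{11}$$

For incomplete intervals, $e_i^+(b)-\omega_J=0$. For complete intervals, this difference is $Q_i^{-1}f_i(b)$ times a number in $[0,1]$. We have $f=-\gamma\mathcal Ly+\frac\gamma2\mathcal L\omega$ and $\|(\mathcal L\omega)_i\|\le2d_i$. Therefore

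$$\|e_i^+(b)-\omega_J\|_{Q_i}^2\le\frac{\|f_i(b)\|^2}{\xi_i}\le\frac{2\gamma^2}{\xi}\|(\mathcal Ly(b))_i\|^2+\frac{2\gamma^2d_i^2}{\xi_i}.$$

Each pair $(i,b)$ occurs at most once, and $\|\mathcal Ly\|^2\le\lambda_{\max}y^\top\mathcal Ly$. Hence

$$\sum_J\|e_i^+(b)-\omega_J\|_{Q_i}^2\le2\gamma\eta\sum_ky^\top\mathcal Ly+\sum_i\frac{2\gamma^2d_i^2}{\xi_i}B_i(K). \tag{12}$$

By (11), (12) and $\eta\le1$, the left side of (5) is at least the left side of (6).

On the right of (5), use $\omega^\top\mathcal L\omega\le4\mathrm{MC}_n$ and $2(1-q)e^\top Q\omega\le2\tau\gamma\lambda_2N$. Lemma 2 then gives (6). ■

## E PROOF OF THEOREM 2

**a. Realizing the Hessians.** Let $\mathcal S$ be the set of finite sums of matrices $s(z)s(z)^\top$. We show that $cI\in\mathcal S$ for all sufficiently large real $c$.

By Kronecker's theorem, a line with rationally independent slopes is dense in the torus. Thus $s(\mathbb R)$ is dense in the cube $[-\sqrt{2/n},\sqrt{2/n}]^n$. Every positive semidefinite matrix is a finite sum of matrices $uu^\top$ with $u$ in this cube. So $\mathcal S$ is dense in the positive semidefinite cone.

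The derivatives of $z\mapsto s(z)s(z)^\top$ span the symmetric matrices. Otherwise a nonzero quadratic form would be constant on $s(\mathbb R)$, and hence on the cube. Choose $n(n+1)/2$ points with independent derivatives and apply the inverse function theorem to the sum of the corresponding matrices. It follows that $\mathcal S$ contains an open ball around some $P_0$.

For $c>\|P_0\|$, choose $P\in\mathcal S$ so close to $cI-P_0$ that $cI-P$ lies in this ball. Then $cI=P+(cI-P)\in\mathcal S$.

**b. The trajectory.** Let unit vectors $v_i$ attain (1), and put $r_i=\sum_ja_{ij}v_j$. Each $v_i$ minimizes $v_i^\top r_i$ on the unit sphere, so $r_i=-\|r_i\|v_i$. Consequently,

$$(\mathcal Lv)_i=D_iv_i,\qquad D_i:=d_i+\|r_i\|\in[d_i,2d_i],\qquad\sum_iD_i=4\mathrm{MC}_n. \tag{13}$$

Put $\kappa=(1+q^m)/m$. For large $m$, uniformly in $\beta$, part a supplies inputs with $Q_i=(\gamma D_i/\kappa)I$ and $S_i$ of full column rank. This proves claim 1. Choose the labels so that $W_i(0)=\zeta v_i$, where

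$$\frac{\sqrt\alpha\,q^m}{m\kappa}<\zeta<\frac{\sqrt\alpha\,q^{m-1}}{(m-1)\kappa}. \tag{14}$$

Until the first broadcast, $W_i(k)=(1-k\kappa)\zeta v_i$. By (14), every agent first broadcasts at step $m$, and then $W(m)=-q^mW(0)$. The threshold has also been multiplied by $q^m$, so the pattern repeats forever. The load is $\sum_i\gamma D_i/(m\kappa)=4\gamma\mathrm{MC}_n/(1+q^m)$.

**c. Openness.** Let $n\ge N$. We use the standard optimality argument for rank-deficient semidefinite solutions (see Journée et al., 2010). Since $\sum_iD_iv_i=0$, some unit vector $u$ is orthogonal to every $v_i$. For $h\in\mathbb R^N$, put $v_i(t)=\cos(th_i)v_i+\sin(th_i)u$. Then

$$v(t)^\top\mathcal Lv(t)=v^\top\mathcal Lv+t^2h^\top\big(\mathcal L-\mathrm{diag}(D_i)\big)h+O(t^4).$$

Optimality forces $\mathcal L\preceq\mathrm{diag}(D_i)$. If also $\tau<1$, the nonzero eigenvalues of $A=\gamma Q^{-1}\mathcal L$ lie in $[1-q,\kappa]$. Since $1-m(1-q)\le q^m$, the corresponding eigenvalues of the period map $I-mA$ lie in $[-q^m,q^m]$.

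Now perturb the labels slightly. The consensus component of the resulting perturbation of $W(0)$ affects no trigger. Under the period-$m$ schedule, the remaining component contracts in $Q$-norm by a factor at most $q^m$ per period. It thus stays uniformly small relative to the threshold. The inequalities (14) are strict, so by induction the schedule is unchanged. ■

## F PROOF OF COROLLARY 1

For the lower bound, apply Theorem 2. First take $m$ large enough that $\eta\le\varepsilon$. Then take $\beta<1$ close enough to 1 that $\tau\le\varepsilon$. Claim 1 permits both choices.

For the upper bound, $d_i\le\lambda_{\max}$ and $1-\beta\le2\tau\eta$. Each bracket on the left of (6) is therefore at least $1-4\varepsilon^2\ge1-\varepsilon$. Also $\chi\le16\varepsilon/9$. Since $(N-1)\lambda_2\le\operatorname{tr}\mathcal L=2|\mathcal E|$, we have $N\lambda_2\le4|\mathcal E|\le8\mathrm{MC}_n$. Hence

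$$\frac{\ell}{2\gamma\mathrm{MC}_n}\le\frac{1+128\varepsilon/9}{1-\varepsilon}\le1+21\varepsilon.\qquad■$$

## G PROOF OF THEOREM 3

Dividing $Q$ and $\gamma$ by $\xi$ leaves the trajectory unchanged, so assume $\xi=1$. Put $\psi=f+(1-q)Qe$. On a holding interval $J=[a,b]$, induction gives

$$Q_ie_i^+(k)=\sum_{j=a}^k\psi_i(j). \tag{15}$$

**a. One interval.** Let $h=b-a+1$. We claim that

$$E_J:=m\sum_{k\in J}\|\psi_i(k)\|^2-\|e_i^+(b)\|_{Q_i}^2\ \ge\ \beta\,\frac{m\mathbf 1\{J\text{ complete}\}-h}{m-1}. \tag{16}$$

Suppose $h\le m$. Cauchy–Schwarz, (15) and $Q_i\succeq I$ give $E_J\ge\frac{m-h}h\|e_i^+(b)\|^2\ge0$. This proves (16), because complete intervals have $\|e_i^+(b)\|^2\ge\beta$.

Suppose $h>m$. Put

$$u=e_i^+(b-1),\qquad F=\|Q_iu\|,\qquad c=\frac{h-1}{m-1}\ge\frac m{m-1}.$$

Then $\|u\|\le\min\{q,F\}$. Since $e_i^+(b)=u+Q_i^{-1}\psi_i(b)$, Young's inequality gives

$$\|e_i^+(b)\|_{Q_i}^2\le\frac m{m-1}F\|u\|+m\|\psi_i(b)\|^2.$$

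The first $h-1$ terms $\|\psi_i(k)\|^2$ sum to at least $F^2/(h-1)$. Thus

$$-E_J\le\frac m{m-1}\Big(F\|u\|-\frac{F^2}c\Big).$$

If $c\le2$, the bracket is decreasing in $F\ge\|u\|$, so it is at most $\beta(c-1)/c$. If $c\ge2$, it is at most $\beta c/4\le\beta(c-1)/2$. In both cases, $-E_J\le\beta(c-1)=\beta(h-m)/(m-1)$. This proves (16).

**b. Summation.** Define

$$p=\frac{\sum_iB_i(K)}{NK},\qquad R^2=\frac{\sum_k\|\psi(k)\|^2}{NK},\qquad\rho=\frac{\lambda_2}{\lambda_{\max}},\qquad t=1-\frac{m\eta}2.$$

By hypothesis, $t\ge4\chi\rho\ge4\tau\rho$. Since $\|\psi_i-f_i\|\le(1-q)\Xi=\tau\eta\rho$, the average of $\|f_i(k)\|^2$ is at least $R^2-2\tau\eta\rho R$. Also $2\gamma\hat x^\top\mathcal L\hat x\ge(2/\eta)\|f\|^2$.

Apply Lemma 1 with $\omega=0$, then Lemma 2 and (16). This yields

$$\frac2\eta R^2-4\tau\rho R\le mR^2-\beta\frac{mp-1}{m-1}+2\eta\rho(\chi-\tau)+\frac{C_0}{NK}.$$

Here $2/\eta-m=mt/(1-t)$ and $2\eta\rho(\chi-\tau)\le(t-4\tau\rho)/m$. Hence

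$$\beta\frac{mp-1}{m-1}\le\frac{C_0}{NK}+\frac{t-4\tau\rho}m-R\Big(\frac{mtR}{1-t}-4\tau\rho\Big). \tag{17}$$

We may assume $p>1/m$. By (15), each complete interval has $\sum_{k\in J}\|\psi_i(k)\|\ge q$. Therefore $R\ge qp\ge q/m$. Moreover $1-\beta\le2(1-q)\Xi\le2\tau\rho\le t$, so $q/(1-t)\ge1/q$. It follows that

$$R\Big(\frac{mtR}{1-t}-4\tau\rho\Big)\ge\frac qm\Big(\frac tq-4\tau\rho\Big)\ge\frac{t-4\tau\rho}m.$$

Now (17) gives $p\le1/m+C_0/(\beta NK)$. Undoing the normalization proves (8). ■

## H PROOF OF THEOREM 4

Translate so that $W^*=0$, and put $f=-\gamma\mathcal L\hat W$. We use the standard inequalities

$$\frac{\xi_i}2\|u-u'\|^2\le\Phi_i(u,u')\le\frac{\Xi_i}2\|u-u'\|^2,\qquad\Phi_i(u,u')\ge\frac{\|\nabla g_i(u)-\nabla g_i(u')\|^2}{2\Xi_i}.$$

Since $\sum_i\nabla g_i(W_i)=0$, the function $u\mapsto\sum_i\Phi_i(u,W_i)$ is minimized at $0$. Evaluating it at the average block gives $V\le\frac\Xi2\|\Pi W\|^2$. By Young's inequality,

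$$\dot V=W^\top f\le-\tfrac34\gamma W^\top\mathcal LW+\gamma\lambda_{\max}N\delta^2\le-\frac{3\gamma\lambda_2}{2\Xi}V+\gamma\lambda_{\max}N\delta^2. \tag{18}$$

On bounded time intervals the speeds are therefore bounded, while $\delta$ is bounded below. So broadcast times do not accumulate.

Let $\omega_i$ be constant between the broadcasts of agent $i$. Put

$$u_i=\hat W_i+\delta\omega_i,\qquad r_i=\nabla g_i(u_i)-\nabla g_i(W_i),\qquad U=V-\sum_i\Phi_i(u_i,W_i).$$

Between broadcasts, (9) gives

$$\dot U=(\hat W+\delta\omega)^\top f+\mu\delta\sum_ir_i^\top\omega_i. \tag{19}$$

**a. Upper bound.** On each holding interval in $[0,T]$, let $\omega_i$ be the left limit of $(W_i-\hat W_i)/\delta$ at its right endpoint. Then $\|\omega_i\|\le1$, with equality on complete intervals. With $y=\hat W+\delta\omega/2$, equation (19) gives

$$\dot U+2\mu U\le-\gamma y^\top\mathcal Ly+\gamma\delta^2\mathrm{MC}_n+\mu\sum_i\Big(\delta\|r_i\|-\frac{\|r_i\|^2}\Xi\Big)+\mu\Xi\|\Pi W\|^2.$$

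Each summand is at most $\Xi\delta^2/4$. Since $\|W-y\|\le\frac32\delta\sqrt N$, for $\tau>0$ we have

$$\|\Pi W\|^2\le\frac{y^\top\mathcal Ly}{\tau\lambda_2}+\frac{9N\delta^2}{4(1-\tau)}.$$

Using $\mu\Xi=\tau\gamma\lambda_2$, we obtain the following bound, which also holds for $\tau=0$:

$$\frac d{dt}\frac U{\delta^2}\le\gamma\Big(\mathrm{MC}_n+\frac{5\tau}{2(1-\tau)}N\lambda_2\Big).$$

The term $\Phi_i(u_i,W_i)/\delta^2$ vanishes at the end of every holding interval. At the start of a complete interval it is at least $\xi_i/2$. Integrating and using $V(T)\ge0$ proves the inequality in (a).

For sharpness at $\mu=0$, take $v$ and $D_i$ from (13), and let $g_i(W)=\frac{D_i}2\|W-\frac{\sqrt\alpha}2v_i\|^2$. Each agent moves between $\pm\frac{\sqrt\alpha}2v_i$ and broadcasts every $2/\gamma$ time units. The load is $\frac\gamma2\sum_iD_i=2\gamma\mathrm{MC}_n$.

**b. Lower bound.** All implied constants below are independent of $\mu$ and $T$. We may assume $\mu^2T\le1$, since otherwise the claim is trivial for large $C$. For $\tau\le1/2$, inequality (18) shows that $V/\delta^2$ is uniformly bounded. So are $W/\delta$ and $\hat W/\delta$.

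Take $\omega=0$ in (19). A broadcast by agent $i$ raises $U/\delta^2$ by at most $\Xi_i/2$. With $z_{ij}=(\hat W_i-\hat W_j)/\delta$, integration gives

$$\frac12\sum_i\Xi_iB_i(T)\ge\gamma\sum_{i<j}a_{ij}\int_0^Tz_{ij}^2\,dt-O(1+\mu T). \tag{20}$$

Fix an edge. Write $z=z_{ij}$, $\theta=\theta_{ij}$ and $Z(t)=\int_0^tz$. The vector $P=(\nabla g_l(W_l)-\nabla g_l(0))_{l\le N}$ is $O(\delta)$ and satisfies $\dot P=-\gamma\mathcal L\hat W$. Integration by parts gives $\mathcal L\int_0^t\hat W/\delta=O(1+\mu t)$. By connectivity, $Z(t)=O(1+\mu t)$.

Between broadcasts $\dot z=\mu z$, and at broadcasts $z$ jumps by an integer. Hence $z-\vartheta$ is always an integer, where $\vartheta=\theta+\mu Z$. Thus $(z-\vartheta)(z-\vartheta+1)\ge0$, that is,

$$z^2\ge\vartheta(1-\vartheta)+(2\vartheta-1)z.$$

On $[0,T]$, the first term is $\theta(1-\theta)+O(\mu+\mu^2T)$. The second integrates to $(2\theta-1)Z(T)+\mu Z(T)^2\ge-|Z(T)|$. Therefore

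$$\frac1T\int_0^Tz^2\,dt\ge\theta(1-\theta)-O\Big(\frac1T+\mu+\mu^2T\Big).$$

Since $2\mu\le1/T+\mu^2T$, substituting into (20) proves (b). ■
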